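# A Short Proof of the AFHC Bound for Online Convex Optimization with Ramp Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the upper bound of Badiei, Li and Wierman on the competitive difference of Averaging Fixed Horizon Control (AFHC) under ramp constraints. One telescoping inequality replaces their exact-penalty argument and both of its lemmas. We also prove the strongly convex bound, whose proof they omit. The printed theorem needs two qualifications: the number of windows must in general be rounded up, and the constant in the $1/W^2$ term must be read as a window sum of gradient bounds. Scalar examples show that the theorem is false if either qualification is dropped.**

## I. Introduction

In online convex optimization with ramp constraints, a learner chooses one action per round, pays a convex cost, and can move only a limited distance between rounds. A generator following electricity demand is the standard example. An action that is cheap now may put good actions out of reach later, so the learner is shown $W$ cost functions at a time.

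Badiei, Li and Wierman [1] studied Averaging Fixed Horizon Control (AFHC) in this model. Their main result [1, Theorem 1] bounds its excess cost over the offline optimum. Their proof converts the ramp constraints into penalties by an exact penalty theorem, and then changes the initial condition using an inequality between positive parts. That inequality and the strongly convex case are both stated without proof.

*Contributions of this paper:* We prove the bound directly, with no penalized problem and no auxiliary lemma. The bound involves a constant $\gamma$, to which [1] assigns two values: the largest ramp multiplier, and the largest sum of gradient bounds over a window. We treat both.

- For the first value, the optimality conditions telescope over each planning window and leave one boundary term.
- For the second value, the bound follows in two lines and holds for *every* feasible trajectory.
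- The strongly convex case follows because strong convexity and bounded gradients limit the diameter of the action set.

Our statement departs from the printed one in two places, and we give a counterexample to the printed version in each.

*Related literature:* AFHC, and its analysis by applying Jensen's inequality to staggered plans, are due to Lin, Liu, Wierman and Andrew [2]. We keep that step, as well as the distance estimate (3) from [1]. Our estimate for one window is an instance of the classical sensitivity inequality for Lagrange multipliers [3, §5.6]. We derive it by a discrete form of the costate computation in Mangasarian's sufficiency theorem [4]. These tools are standard, and the simplification lies in using them in place of penalties.

Primal-dual analysis has been applied to a relative of AFHC with switching costs [5], and ramp multipliers at window boundaries appear as prices in rolling dispatch [6]. Other later work treats ramp constraints through affine policies [7] and extends fixed horizon methods to non-convex costs [8]. We know of no other proof of [1, Theorem 1].

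## II. Problem Formulation

Fix a horizon $T$, a convex set $\mathscr X\subseteq\mathbb R^N$, an initial action $x_0\in\mathscr X$, and a box $U=\prod_{i=1}^N[-\underline X^i,\bar X^i]$. A trajectory is *feasible* if it starts from $x_0$ and

$$x_t\in\mathscr X,\qquad x_t-x_{t-1}\in U,\qquad t=1,\dots,T. \tag{1}$$

The costs $c_t$ are differentiable, with $\|\nabla c_t\|_\infty\le Z_t$ on $\mathscr X$. For some $\sigma\ge0$ and all $x,y\in\mathscr X$, they satisfy

$$c_t(y)\ge c_t(x)+\nabla c_t(x)\cdot(y-x)+\frac\sigma2\|y-x\|_2^2. \tag{2}$$

The convex case is $\sigma=0$. In the strongly convex case, $\sigma>0$ is the constant $\sigma_{\min}$ of [1].

Let $D=\|\bar X+\underline X\|_1$ and $d$ be the $\ell_1$-diameters of $U$ and $\mathscr X$, respectively. Let $r\le\infty$ be the radius of an $\ell_1$-ball containing $\mathscr X$, so that $d\le2r$. Two feasible trajectories start together and separate by at most $D$ per round. Hence

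$$\|x_t-y_t\|_1\le\min\{d,\,tD\}. \tag{3}$$

### A. Performance measures

Write $C(x)=\sum_{t=1}^Tc_t(x_t)$, and let $x^\star$ minimize $C$ over feasible trajectories. For the AFHC trajectory $\hat x$ defined below, put

$$\Delta=C(\hat x)-C(x^\star).$$

The competitive difference is the supremum of $\Delta$ over cost sequences. As in [1], the minimizers and multipliers named in the statements are assumed to exist.

## III. An Online Algorithm

### A. Defining AFHC

For $k\in\{1,\dots,W\}$, cut the horizon after each time in

$$S_k=\{s:\ 1\le s\le T-1,\ s\equiv k \pmod W\}.$$

This produces blocks of length at most $W$. On each successive block $[a,b]$, the algorithm $\mathrm{FHC}_k$ minimizes $\sum_{t=a}^bc_t(y_t)$ subject to (1), starting from its own previous action $y_{a-1}$. Call its trajectory $y^k$. AFHC plays

$$\hat x=\frac1W\sum_{k=1}^Wy^k,$$

which is feasible by convexity. Note that the sets $S_k$ partition $\{1,\dots,T-1\}$.

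In one block problem, let $\bar\mu_t,\underline\mu_t\ge0$ be the KKT multipliers of the upper and lower ramp constraints. Set $\nu_t=\bar\mu_t-\underline\mu_t$ for $a\le t\le b$, and, within this block problem, set $\nu_{b+1}=0$. Stationarity over $\mathscr X$ and complementary slackness give, respectively,

$$(\nabla c_t(y_t)+\nu_t-\nu_{t+1})\cdot(x-y_t)\ge0\quad\text{for all }x\in\mathscr X, \tag{4}$$

$$\nu_t\cdot u\le\nu_t\cdot(y_t-y_{t-1})\quad\text{for all }u\in U. \tag{5}$$

### B. Analyzing AFHC

*1) Upper bounds on the competitive difference:* Theorem 1 of [1] asserts that

$$\Delta\le\gamma\Big\lfloor\frac TW\Big\rfloor\min\Big\{2r,\ \frac{\lfloor T/W\rfloor+1}2\,WD\Big\}, \tag{6}$$

and that, for strongly convex costs, also

$$\Delta\le\frac{2NT\gamma^2}{W^2\sigma}. \tag{7}$$

The two values given there for $\gamma$ are as follows.

- $\gamma_\mu$ is the largest entry of any ramp multiplier in any block of any $\mathrm{FHC}_k$. This is the definition in [1, Theorem 1]. It implies $\|\nu_t\|_\infty\le\gamma_\mu$.
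- $\gamma_Z$ is the largest sum of $Z_t$ over at most $W$ consecutive times. This is the value displayed after [1, Theorem 2].

The two are different in general. The following theorem covers both.

**Theorem 1.** *Let $M=\lceil T/W\rceil$, and let $\gamma$ be either $\gamma_\mu$ or $\gamma_Z$. Then*

$$\Delta\le\gamma M\min\Big\{2r,\ \frac{M+1}2\,WD\Big\}. \tag{8}$$

*If $\sigma>0$ and $T\ge W$, then also*

$$\Delta\le\frac{2NT\gamma\,\gamma_Z}{W^2\sigma}. \tag{9}$$

*Moreover, for all $T$ and $W$,*

$$\Delta\le\gamma_\mu\frac{T-1}W\min\Big\{d,\ \frac{TD}2,\ \frac{N\gamma_\mu}{2\sigma}\Big\}, \tag{10}$$

*where the last entry is omitted if $\sigma=0$.*

The proof is in the Appendix. We compare the result with the printed statement.

First, when $W$ divides $T$, (8) is exactly (6), for either value of $\gamma$. The proof in [1] works with $\gamma_\mu$ and counts at most $\lfloor T/W\rfloor$ cuts for each FHC algorithm. This count is valid only when $T\equiv0$ or $1\pmod W$, and in both cases (10) implies (6). For general $T$, (6) is false by Theorem 2(ii).

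Second, for $\gamma=\gamma_Z$, (9) is exactly (7), including the constant. For $\gamma=\gamma_\mu$, (7) follows from (10) when $W\le4$, but it is false for every $W\ge32$ by Theorem 2(i). We do not determine the threshold in between. In terms of $\gamma_\mu$ alone, the correct order is the $T/W$ given by (10).

Third, for $\gamma=\gamma_Z$ the proofs of (8) and (9) use only the feasibility of $\hat x$. Thus it is the bounds involving $\gamma_\mu$ that express a benefit of AFHC.

*2) Lower bounds on the competitive difference:* The next result justifies both departures from the printed statement.

**Theorem 2.**

*(i) For every $W$ and every even $T$, there is an instance with $N=\sigma=1$ and $\gamma_\mu=4$ for which*

$$\Delta=\frac TW+\frac T{2W^2}.$$

*Thus (7) fails for $\gamma=\gamma_\mu$ whenever $W\ge32$, even if $W$ divides $T$.*

*(ii) Let $m\ge1$, $W>2m+2$ and $T=(m+1)W-1$. There is an instance with $N=r=1$ for which $\Delta>2m\max\{\gamma_\mu,\gamma_Z\}$. Thus (6) fails for both values of $\gamma$.*

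## IV. Conclusion

Each restart of a fixed horizon algorithm costs at most the largest ramp multiplier times the current distance from the offline trajectory. Each possible restart belongs to exactly one of the $W$ algorithms being averaged. These two facts give the bound of [1]. Strong convexity bounds the loss per restart but, for fixed multipliers, does not improve the order in $W$.

## V. Appendix

### A. Proof of Theorem 1

*The case $\gamma=\gamma_\mu$.* Fix $k$, and write $y=y^k$ and $e_t=x_t^\star-y_t$. Taking $u=x_t^\star-x_{t-1}^\star$ in (5) gives $\nu_t\cdot e_t\le\nu_t\cdot e_{t-1}$. Together with (2) and (4), this yields

$$c_t(y_t)-c_t(x_t^\star)+\frac\sigma2\|e_t\|_2^2\ \le\ (\nu_t-\nu_{t+1})\cdot e_t\ \le\ \nu_t\cdot e_{t-1}-\nu_{t+1}\cdot e_t.$$

Over a block $[a,b]$, the right side telescopes to $\nu_a\cdot e_{a-1}\le\gamma_\mu\|e_{a-1}\|_1$. Since $e_0=0$, adding the blocks gives

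$$C(y^k)-C(x^\star)\le\sum_{s\in S_k}\Big(\gamma_\mu\|e_s\|_1-\frac\sigma2\|e_s\|_2^2\Big)\le\gamma_\mu\sum_{s\in S_k}\min\Big\{d,\ sD,\ \frac{N\gamma_\mu}{2\sigma}\Big\}.$$

The first two entries come from (3), and the third from completing the square in each coordinate. Now $C(\hat x)\le\frac1W\sum_kC(y^k)$ by convexity, and the sets $S_k$ partition $\{1,\dots,T-1\}$. Averaging over $k$ therefore proves (10). This implies (8), since $T\le MW$ and $d\le2r$.

*The case $\gamma=\gamma_Z$.* Convexity gives $c_t(\hat x_t)-c_t(x_t^\star)\le Z_t\|\hat x_t-x_t^\star\|_1$. Apply (3) and group the times with $(n-1)W<t\le nW$:

$$\Delta\le\sum_{t=1}^TZ_t\min\{d,tD\}\le\gamma_Z\sum_{n=1}^M\min\{d,nWD\}. \tag{11}$$

This implies (8).

*Strong convexity.* Let $z=\min_tZ_t$ and $g=\gamma_Z/W$. Then $z\le g$, since $T\ge W$. Adding (2) to itself with $x$ and $y$ exchanged gives, for every $t$ and all $x,y\in\mathscr X$,

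$$\frac\sigma N\|x-y\|_1^2\le\sigma\|x-y\|_2^2\le(\nabla c_t(x)-\nabla c_t(y))\cdot(x-y)\le2Z_t\|x-y\|_1.$$

Hence $d\le2Nz/\sigma\le2Ng/\sigma$. Substituting into (10) proves (9) for $\gamma_\mu$. Substituting into (11) proves it for $\gamma_Z$ when $W$ divides $T$.

If $W$ does not divide $T$, cover the horizon by $M$ full windows, allowing overlap. This gives $\sum_t(Z_t-z)\le MW(g-z)\le2T(g-z)$. The first inequality in (11) then yields

$$\Delta\le d\sum_tZ_t\le\frac{2NT}\sigma\,z(2g-z)\le\frac{2NTg^2}\sigma,$$

which is again (9). ∎

### B. Proof of Theorem 2

*Part (i).* Take $\mathscr X=[-1,1]$, $x_0=0$, $U=[-3,1]$, and

$$c_t(x)=\begin{cases}\frac12(x+1)^2,&t\text{ odd},\\[2pt] \frac12(x-4)^2,&t\text{ even}.\end{cases}$$

We claim that each FHC algorithm behaves as follows on a pair of times $(2j-1,2j)$.

| Position of the pair | Actions | Multipliers $\nu$ | First factor in (4) |
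|---|---|---|---|
| Inside one block | $(0,1)$ | $(0,1)$ | $(0,-2)$ |
| Split by a cut | $(-1,0)$ | $(0,4)$ | $(0,0)$ |

Every step into an odd time lies in $[-2,0]$, which is interior to $U$. Every step into an even time equals the upper limit $1$. So the trajectory is feasible and (5) holds. Condition (4) holds because its only nonzero first factor is negative and occurs at the right endpoint of $\mathscr X$.

The KKT conditions suffice for optimality, and strict convexity makes each block solution unique. This proves the claim. The multipliers are also unique: slack constraints have multiplier zero, and stationarity at the interior action $0$ determines the others. The same check with a single block shows that $x^\star$ plays $(0,1)$ on every pair, at cost $5$.

Each pair is split by exactly one FHC algorithm. Thus $\gamma_\mu=4$, and AFHC plays $(-1/W,\,1-1/W)$ on every pair, at cost

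$$\frac12\Big(1-\frac1W\Big)^2+\frac12\Big(3+\frac1W\Big)^2=5+\frac2W+\frac1{W^2}.$$

Summing over the $T/2$ pairs gives the stated value of $\Delta$. The right side of (7) is $32T/W^2$, which is smaller when $W\ge32$.

*Part (ii).* Take $\mathscr X=[-1,1]$, $x_0=-1$ and $U=[-\varepsilon,3]$, with $\varepsilon>0$. Let $c_t(x)=x$ at the $m+1$ times $t\equiv-1\pmod W$, and let $c_t(x)=-\varepsilon x$ otherwise. With $Z_t=|c_t'|$, we have $\gamma_Z=1+(W-1)\varepsilon$.

The upper ramp constraint is never active, so $\nu_t=-\underline\mu_t\le0$. If $\nu_t<0$, then $y_t=y_{t-1}-\varepsilon<1$, and (4) with $x=1$ gives $|\nu_t|\le Z_t+|\nu_{t+1}|$. This inequality is trivial if $\nu_t=0$. Backward induction in each block therefore gives $\gamma_\mu\le\gamma_Z$.

For $k\le W-2$, the first block of $\mathrm{FHC}_k$ contains only the costs $-\varepsilon x$. The algorithm moves at once to $1$, and so stays at or above $1-T\varepsilon$ throughout. As $\varepsilon\to0$ with $m$ and $W$ fixed, its cost is $m+1+O(\varepsilon)$. The constant trajectory $-1$ is feasible and costs $-(m+1)+O(\varepsilon)$.

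The two remaining FHC algorithms cost at least $C(x^\star)$. Since the costs are linear, $C(\hat x)$ is the average of the FHC costs, and

$$\Delta\ge\frac{2(m+1)(W-2)}W-O(\varepsilon).$$

The leading term exceeds $2m$ because $W>2m+2$. Hence $\Delta>2m\gamma_Z\ge2m\gamma_\mu$ for small $\varepsilon$, whereas (6) would give $\Delta\le2m\gamma$. ∎
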